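\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\O{\mathcal{O}}
\def\xin{x_{\mathrm{in}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\title{Local SGD Needs Only $\log\log T$ Communication Rounds\\ in the Late Phase of Training Deep Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When Local SGD trains an over-parameterized network on heterogeneous data, experiments show a late phase in which the loss is governed by the number $T$ of iterations and hardly at all by the number of communication rounds. We prove this for ReLU networks of any width and depth $p$ with the cross-entropy loss. We assume no similarity between the nodes, no smoothness, and no kernel approximation. Once the network fits the data with a margin and a small loss, $\O(\log\log T)$ rounds give a last-iterate loss of $\O(1/(T\log^{2-2/p}T))$ with a constant stepsize. We show that this is exactly the rate of SGD that communicates at every iteration, and that Local SGD needs $\Omega(\log\log T)$ rounds in the worst case at every depth. For logistic regression and two-layer leaky ReLU networks on separable data, we also analyze the whole run from initialization. With $K$ local steps and $R$ rounds, the rate $\O(1/(KR))$ begins after $\O(\log\log K)$ rounds. At the same stepsize, the best previous bound was $\widetilde\O(K)$ rounds, for logistic regression. The main tool is a uniform form of semismoothness: around every point, a semialgebraic function is described accurately by its subgradients at all but boundedly many scales.
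\end{abstract}

\section{Introduction}

Communication is often the scarce resource in distributed training. Local SGD, or Federated Averaging \citep{mcmahan,stich}, saves it by letting each of $n$ nodes take $K$ stochastic gradient steps between two averaging steps. After $R$ rounds, each node has taken $T=KR$ steps. The basic question is whether the error is controlled by $T$, as it would be with constant synchronization, or only by $R$, as it is for Minibatch SGD.

For heterogeneous data, worst-case theory gives the pessimistic answer \citep{woodworth,glasgow,patel24}. \citet{qin} asked whether over-parameterization changes it. For convex interpolating models they proved a rate of $\O(1/T)$ under a similarity assumption and $\O(1/R)$ without it. For smooth non-convex models with strong growth they obtained $\O(1/R)$, and they showed that a stepsize of order $1/K$ can be necessary.

Their experiments, however, showed two phases. For a deep network trained on data split by label, the loss first behaved like $1/R$. Once it was small, it behaved like $1/T$, with about the same constant for every $K$. They conjectured that in this phase the iterates are near a common minimizer or in a locally convex region, and they left its explanation open.

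This paper gives an explanation and determines how much communication the second phase requires. Under the cross-entropy loss there is no finite minimizer, and a ReLU network need not be convex on any neighborhood of its iterates. We show that a weaker property always holds and is sufficient. The number of rounds needed turns out to be doubly logarithmic in $T$.

\subsection{Related Works}

The closest results concern logistic regression on separable data. \citet{crawshawA} proved a rate of $\O(1/(KR))$ for Local GD after a warm-up of $\widetilde\O(K)$ rounds with a small stepsize. \citet{crawshawB} removed the warm-up, but their rate still begins after $\widetilde\O(K)$ rounds. With the best $K$, both need $\widetilde\O(\varepsilon^{-1/2})$ rounds to reach loss $\varepsilon$. The second paper asks whether local steps have any advantage over one large step. \citet{zhu} studied the implicit bias of Local GD with stepsize $\O(1/K)$, and related exact local minimization to parallel projections. For centralized GD on a fixed separable dataset, very large steps reach any accuracy in a bounded number of iterations \citep{crawshawliu,musat}.

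For neural networks, \citet{huang} and \citet{deng} analyze Local SGD in the kernel regime, with rates that do not improve with $K$ for a fixed $R$. Recent convex results assume bounded second-order heterogeneity \citep{patel26} or a common data distribution \citep{novoselov}.

In centralized training, \citet{lyuli} proved the late-phase rate $\Theta(1/(T\log^{2-2/p}T))$ for gradient flow on homogeneous networks and for GD on smooth ones. \citet{cai} treat nearly homogeneous networks. \citet{schechtman} study SGD on nonsmooth homogeneous networks. They assume that the normalized margin stays bounded away from zero, and their loss bound is $T^{-c}$ for some $c>0$. We assume a margin only at the initial point.

\subsection{Contributions and Organization}

\begin{itemize}
\item For deep networks in the late phase, Local SGD matches the loss of fully synchronized SGD up to a constant factor with $\O(\log\log T)$ rounds, for every partition of the data (Theorem~\ref{thm:deep}). This is the main result.
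\item For linear models and two-layer leaky ReLU networks with margin $\gamma$, we give an explicit bound from initialization. It shows that $\O(n/\gamma^2)$ rounds suffice for \emph{any} target loss (Theorem~\ref{thm:init}). Together, the two theorems reduce the transient from $\widetilde\O(K)$ to $\O(\log\log K)$ rounds (Corollary~\ref{cor}).
\item We show that neither $\log\log T$ nor $n/\gamma^2$ can be improved in these rates. We also show that Minibatch SGD has no analogue of Theorem~\ref{thm:init}, however large its constant stepsize.
\end{itemize}

\begin{table}[h]
\centering\small
\caption{Local SGD on heterogeneous data without a similarity assumption. In the last five rows the stepsize is constant (after the warm-up, where there is one), and dependence on the model and the data is suppressed.}
\begin{tabular}{|l|l|l|l|}
\hline
Model & Rate & Rounds required & Reference\\\hline
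Convex, interpolation & $\O(1/R)$ & / & \citet{qin}\\
Logistic regression, with warm-up & $\O(1/T)$ & $\widetilde\O(K)$ & \citet{crawshawA}\\
Logistic regression & $\O(1/T)$ & $\widetilde\O(K)$ & \citet{crawshawB}\\
Smooth homogeneous, late phase, GD & $\Theta(1/(T\log^{2-2/p}T))$ & $T$ & \citet{lyuli}\\\hline
Logistic, two-layer leaky ReLU & $\O(1/T)$ & $\O(\log\log K)$ & Corollary~\ref{cor}\\
Deep ReLU, late phase & $\O(1/(T\log^{2-2/p}T))$ & $\Theta(\log\log T)$ & Theorem~\ref{thm:deep}, Prop.~\ref{prop:loglog}\\\hline
\end{tabular}
\end{table}

Instead of bounding a consensus error, we bound the total length of the local trajectories. A sequence that approaches every point of a ball has finite length \citep[Chapter~5]{bauschke}, and a margin provides such a ball when the model is linear. This idea goes back to the perceptron. It appears in the distributed perceptron of \citet{mcdonald} and in the split comparator of \citet{wu}, which \citet{crawshawB} also use.

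To carry it over to deep networks, we need the first-order expansion of the margins to be accurate on a ball around the current iterate. Semismoothness \citep{bdl,davisdrus} gives this on small enough balls, but the radius is not uniform in the center. Proposition~\ref{prop:scale} shows that a suitable radius exists within a bounded factor of \emph{any} prescribed small radius, uniformly in the center. This statement is in the spirit of quantitative differentiation \citep{cheeger}.

Section~\ref{sec:setup} sets up the problem. Section~\ref{sec:main} states the rates and proves the lower bounds, and Section~\ref{sec:conclusion} concludes. The upper bounds are proved in Appendix~\ref{sec:proofs}.

\section{Problem Formulation}\label{sec:setup}

A training set of $N$ labeled examples is partitioned arbitrarily into $S_1,\dots,S_n$. For each example $\xi$ and each incorrect class there is a \emph{margin} $q_j(x)$: the score of the correct class minus the score of the incorrect one, at the parameter $x\in\R^d$. Let $J_\xi$ index the margins of $\xi$, and let $J$ index all margins. The nodes minimize the cross-entropy loss
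\[
f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x)=\frac1{|S_i|}\sum_{\xi\in S_i}f(x,\xi),\qquad f(x,\xi)=\log\Big(1+\sum_{j\in J_\xi}e^{-q_j(x)}\Big).
\]
As in \citet{qin}, a node may be empty. It then has $f_i=0$ and does not move.

To cover biases and skip connections, we make the network homogeneous with an auxiliary scalar $\omega$, which equals $1$ during training.

\begin{assumption}[Network of depth $p$]\label{as:net}
There is an integer $p\ge1$ such that $q_j(x)=q_j(x;1)$, where $q_j(x;\omega)$ is locally Lipschitz and semialgebraic on $\R^d\times[0,\infty)$. The gradient of $q_j$ used by the algorithm lies in $D_j(x;1)$, where $D_j$ is a semialgebraic, locally bounded set-valued map with closed graph and nonempty values in $\R^d$. Moreover:
\begin{enumerate}
\item[(i)] $q_j(sx;s\omega)=s^pq_j(x;\omega)$ and $D_j(sx;s\omega)=s^{p-1}D_j(x;\omega)$ for all $s>0$.
\item[(ii)] For every $\omega$, every $C^1$ curve $x(\tau)$, and almost every $\tau$, we have $\frac{d}{d\tau}q_j(x(\tau);\omega)=\ip{g}{x'(\tau)}$ for all $g\in D_j(x(\tau);\omega)$.
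\end{enumerate}
\end{assumption}

Assumption~\ref{as:net} holds for every network built from weights and constants by sums, products and maxima. This includes ReLU and leaky ReLU networks with convolutions, pooling, biases and skip connections. To see this, give constants degree $0$ and weights degree $1$, and add degrees in products. In each sum or maximum, multiply the operand of lower degree by the power of $\omega$ that equalizes the degrees. Pad the outputs to a common degree $p$ in the same way. Let $D_j$ contain all outputs of backpropagation with respect to $x$, with any convex combination allowed at a tie in a maximum. Property (ii) is the conservativity of backpropagation \citep{boltepauwels}. It holds because two Lipschitz functions of one variable have equal derivatives almost everywhere on the set where they agree.

The margin and the \emph{normalized margin} of the model are
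\[
q(x)=\min_{j\in J}q_j(x),\qquad \mu(x)=q(x)/\|x\|^p .
\]
The model interpolates the labels when $q(x)>0$. The next assumption is used only for results that start from initialization.

\begin{assumption}[Global margin]\label{as:global}
There are two classes, Assumption~\ref{as:net} holds with $p=1$ and no dependence on $\omega$, and there is a unit vector $v$ with $\|g\|\le1$ and $\ip gv\ge\gamma>0$ for all $j$, $x$ and $g\in D_j(x)$.
\end{assumption}

Logistic regression satisfies Assumption~\ref{as:global} if the inputs have norm at most $1$ and are separated with margin $\gamma$ by a unit vector $v_0$. On such data, so does the network $a\mapsto m^{-1/2}\sum_{k=1}^m s_k\max\{\ip{x_k}a,\nu\ip{x_k}a\}$, with fixed signs $s_k$ and $0<\nu\le 1$. Here the margin is $\nu\gamma$ and $v=m^{-1/2}(s_kv_0)_k$, as in \citet{brutzkus}.

\section{Convergence of Local SGD}\label{sec:main}

Local SGD has a stepsize $\eta\in(0,1]$ and communication times $t_0<t_1<\cdots$. All nodes start from $x_i^{t_0}=\xin$. At iteration $t$, node $i$ draws a minibatch $B$ uniformly among the subsets of $S_i$ of some fixed positive size, independently of all other draws. It then moves from $x=x_i^t$ to
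\begin{equation}\label{eq:step}
x^+=x+\sum_{j\in J}\lambda_jg_j,\qquad g_j\in D_j(x;1),\qquad
\lambda_j=\frac{\eta}{|B|}\,\frac{e^{-q_j(x)}}{1+\sum_{k\in J_\xi}e^{-q_k(x)}}\quad(j\in J_\xi,\ \xi\in B),
\end{equation}
with $\lambda_j=0$ for examples outside $B$. This is the usual stochastic gradient step. If $t+1$ is a communication time, every node replaces its model by the average of the $n$ models. At a communication time $t$ we write $x^t$ for the common model. Full batches give Local GD, and $t_{r+1}=t_r+1$ gives Minibatch SGD.

\subsection{Convergence Rate Analysis}

We begin with the models of Assumption~\ref{as:global}, for which all constants are explicit.

\begin{theorem}[From initialization]\label{thm:init}
Let Assumption~\ref{as:global} hold. Let $t_r=rK$, $T=KR$ and $H=\log(\gamma^2\eta T)$. If $H\ge1$ and $\|\xin\|\le H/\gamma$, then
\[
\E\Big[\min_{0\le r<R}f(x^{t_r})\Big]\le 11H^2\,(\gamma^2\eta T)^{-1+\frac{22n}{\gamma^2R}}.
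\]
\end{theorem}

With $R=\lceil44n/\gamma^2\rceil$, the bound is at most $11H^2(\gamma^2\eta T)^{-1/2}$. Any accuracy can therefore be reached by increasing $K$ alone. With $R\ge22nH/\gamma^2$, the bound is at most $30H^2/(\gamma^2\eta T)$. Neither statement depends on $N$, $d$ or the width.

We now turn to deep networks. For $s\ge e$ define
\[
\varphi(s)=\frac1{s\,(\log s)^{2-2/p}}.
\]
The algorithm does not depend on the value at which the iteration counter starts. We choose that value to match the initial loss.

\begin{theorem}[Deep networks]\label{thm:deep}
Let Assumption~\ref{as:net} hold, and let $\gamma\in(0,1]$. There are constants $\delta,\varepsilon_0\in(0,1)$ and $C$, depending only on the network, the partitioned data and $\gamma$, with the following property. Suppose that
\[
\mu(\xin)\ge\gamma\qquad\text{and}\qquad f(\xin)\le\varepsilon_0 .
\]
Let $\eta\in(0,1]$, and let $t_0$ be the largest integer with $\varphi(\eta t_0)\ge f(\xin)$. Suppose the communication times satisfy
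\begin{equation}\label{eq:growth}
\eta t_{r+1}\le(\eta t_r)^{1+\delta}\qquad\text{for all }r.
\end{equation}
Then, with probability at least $1-f(\xin)$, the following hold at every communication time $T$.
\begin{enumerate}
\item[(a)] $\mu(x^T)\ge\gamma/2$.
\item[(b)] If every round that ends in $(T/2,T]$ has at most $T/(C\log\log(\eta T))$ iterations, then
\[
f(x^T)\le C\varphi(\eta T).
\]
\item[(c)] If $t_{r+1}\le2t_r$ for all $r$, then $\varphi(\eta T)/C\le f(x^T)\le C\varphi(\eta T)$.
\end{enumerate}
\end{theorem}

Part (c) includes Minibatch SGD, so $\varphi(\eta T)$ is the exact rate under full synchronization. Part (b) attains this rate with $\O(\log\log T)$ rounds. Given a large horizon $T$, let the communication times grow as fast as \eqref{eq:growth} allows until $\lfloor T/2\rfloor$. Then divide the remaining iterations into $\O(\log\log T)$ rounds of nearly equal length. With the same stepsize, loss $\varepsilon$ thus costs Minibatch SGD $\widetilde\Theta(1/\varepsilon)$ rounds and Local SGD $\O(\log\log(1/\varepsilon))$ rounds. The two use the same number of iterations up to a constant factor.

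The theorem also covers a fixed number $K\ge16$ of local steps. For small $\varepsilon_0$, condition \eqref{eq:growth} holds whenever $\eta K\le f(\xin)^{-1-\delta/2}$. After $\O(\log\log K)$ rounds, the loss in round $R$ is then at most $C\varphi(\eta(t_0+KR))$, with $C$ independent of $K$. This is the behavior that \citet{qin} observed in the second phase.

The condition on $\xin$ is what we mean by the late phase. For a network that is homogeneous in $x$, every interpolating model satisfies it for some $\gamma$ after multiplication by a large scalar, which does not change its predictions. Under Assumption~\ref{as:global}, Local SGD reaches the late phase by itself.

\begin{corollary}\label{cor}
Let Assumption~\ref{as:global} hold, fix any $\xin$, and let $t_r=rK$. There are $c,C>0$, independent of $\eta$, $K$ and $R$, such that if $\eta K\ge C$, then with probability at least $1-(\eta K)^{-c}$,
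\[
f(x^{KR})\le\frac{C}{\eta KR}\qquad\text{for all }R\ge C\log\log(\eta K).
\]
\end{corollary}

\subsection{Lower Bounds for the Convergence Rate}

The first instance shows that the number of rounds in Theorem~\ref{thm:deep} is optimal at every depth, over all choices of communication times.

\begin{proposition}\label{prop:loglog}
For every $p\ge1$ and $n\ge2$, there are a network, a dataset and an initial point satisfying the hypotheses of Theorem~\ref{thm:deep}, and a constant $c>0$, with the following property. If $\eta T$ is large, then after any $R$ rounds with at most $T$ iterations in total, the model $x$ satisfies
\[
f(x)\ge c\,\varphi(\eta T)\,(\eta T)^{\frac12(1-1/n)^R}.
\]
In particular, loss $\O(\varphi(\eta T))$ requires $R=\Omega(n\log\log(\eta T))$.
\end{proposition}

\begin{proof}
Node $i$ holds one example, with margin $q_i(x)=x_{i1}x_{i2}\cdots x_{ip}$. This is a diagonal network of depth $p$. All weights start at a large value $s_0$. The normalized margin is $(np)^{-p/2}$, and the initial loss tends to $0$ as $s_0$ grows.

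Node $i$ changes only its own $p$ weights. They stay equal, and one step takes their value $s$ to a point of $[s,F(s)]$, where $F(s)=s+\eta s^{p-1}e^{-s^p}$. For large $s_0$, the function $F$ increases and $F(s)-s$ decreases on $[s_0,\infty)$. Let $b=\log(1/\varphi(\eta T))$, and assume $b^{1/p}\ge2s_0$. By induction, all weights are at most $b^{1/p}+t\eta b^{1-1/p}e^{-b}$ after $t$ iterations. Call this bound $S$ when $t=T$. Then $S=b^{1/p}(1+\O(1/b))$, so $S^p\le b+\O(1)$.

At a communication time all weights have a common value $s$, and one round increases it by at most $(S-s)/n$. After $R$ rounds, therefore, $s/S\le1-\frac12(1-1/n)^R$. It follows that $s^p\le b\,(1-\frac12(1-1/n)^R)+\O(1)$. Finally, $f(x)\ge\frac12e^{-s^p}$ and $b\ge\log(\eta T)$.
\end{proof}

The second instance shows that order $n/\gamma^2$ rounds are needed for the rate $\widetilde\O(T^{-1/2})$ in Theorem~\ref{thm:init}.

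\begin{proposition}
For every $n\ge2$ and $\gamma\in(0,1/2]$, there is a logistic regression problem with margin $\gamma$ on which any $R$ rounds with $T$ iterations in total, started at $0$, give a model $x$ with
\[
1+2n\eta Tf(x)\ge(1+2\eta T)^{(1-2\gamma^2/n)^R}.
\]
\end{proposition}

\begin{proof}
Two nodes hold one positive example each, namely $(\gamma,\pm\sqrt{1-\gamma^2})$, and the other nodes are empty. By symmetry, both examples have the same margin $z\ge0$ at communication times. A local step increases the exponential of the node's own margin by at most $2\eta$. In one round each of the two nodes thus moves a distance of at most $Y=\log(1+2\eta Te^{-z})$, and averaging increases $z$ by at most $2\gamma^2Y/n$. Since $Y$ is a decreasing $1$-Lipschitz function of $z$, its next value is at least $(1-2\gamma^2/n)Y$. To finish, use $f(x)\ge e^{-z}/n$.
\end{proof}

The last instance shows that a large stepsize cannot replace local steps. This answers the question of \citet{crawshawB} in the worst case over datasets with a given margin.

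\begin{proposition}\label{prop:mb}
For every $R$, there is a logistic regression problem with $n=2$ and $\gamma=1/2$ with the following property. For any batch sizes and any positive nonincreasing stepsizes, with probability at least $1/2$, Minibatch SGD started at $0$ has loss at least $(\log2)/(16R)$ throughout its first $R$ rounds.
\end{proposition}

\begin{proof}
Take unit vectors $a,b$ with $\ip ab=-1/2$, and let all labels be positive. Node~1 holds $a$. Node~2 holds one copy of $b$ and $8R-1$ copies of $a$. The iterates have the form $A_ra+B_rb$ with nondecreasing coefficients. If $\eta_0$ is the first stepsize, then $A_1\ge\eta_0/4$ and $\E B_R\le\eta_0/16$. With probability at least $1/2$ we have $B_R\le\eta_0/8$. In that case the margin $B_r-A_r/2$ of $b$ is nonpositive for all $r\le R$, and $b$ has weight $1/(16R)$ in $f$.
\end{proof}

On all of these problems, Theorem~\ref{thm:init} gives any accuracy in an absolute constant number of rounds. Proposition~\ref{prop:mb} does not cover increasing stepsizes, which can be much faster \citep{kale}.

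\section{Conclusion}\label{sec:conclusion}

In the late phase of training a deep ReLU network, local steps are as useful as synchronized steps up to a constant factor, however the data are split. To achieve this, $\O(\log\log T)$ averaging steps suffice, and in the worst case that many are necessary.

Theorem~\ref{thm:deep} has three limitations. It does not show that a general deep network reaches the late phase. Its constants come from semialgebraic geometry and compactness, and they can be very large. It also does not cover normalization layers, which were present in the experiments of \citet{qin}. Explicit constants for standard architectures and a theory of the first phase remain open.

\appendix
\section{Proof of Theorems}\label{sec:proofs}

\subsection{Preliminary Propositions}

Fix $G\ge1$ that bounds $|q_j(w;\omega)|$, the Lipschitz constant of $q_j(\cdot;\omega)$, and the norms of the elements of $D_j(w;\omega)$, for all $j$, $\|w\|\le2$ and $\omega\in[0,1]$. Assumption~\ref{as:net}, applied along the ray $\tau\mapsto\tau w$, gives Euler's identity:
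\begin{equation}\label{eq:euler}
\ip gw=p\,q_j(w;0)\qquad\text{for all }g\in D_j(w;0).
\end{equation}
Since $D_j$ is locally bounded and has closed graph, we have the following \emph{transfer principle}. Suppose a strict inequality between continuous functions of $(w,\omega,g)$ holds at $\omega=0$, for all $w$ in a compact set and all $g\in D_j(w;\omega)$. Then it holds in the same way for all sufficiently small $\omega$.

We use three standard facts \citep[Chapters 2, 3, 6 and 7]{dries}. Sets defined from semialgebraic sets by first-order formulas are semialgebraic. A semialgebraic family of nonempty sets has a semialgebraic selection. Finally, given finitely many semialgebraic functions of one real variable and a parameter, their domain splits, for each value of the parameter, into points and open intervals on which all of them are $C^1$ and monotone. The number of pieces is bounded independently of the parameter.

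\begin{proposition}[Good scales]\label{prop:scale}
For every $\varepsilon\in(0,1)$ there is $A>1$ with the following property. For every unit vector $u$, every $\omega\in[0,1]$ and every $\rho_0\in(0,1/A]$, there is $\rho\in[\rho_0,A\rho_0]$ such that
\[
|q_j(w;\omega)-q_j(u;\omega)-\ip g{w-u}|\le\varepsilon\rho\qquad\text{for all }j\in J,\ \|w-u\|\le\rho,\ g\in D_j(w;\omega).
\]
\end{proposition}

\begin{proof}
Call $r\in(0,1]$ \emph{bad} for $(j,u,\omega)$ if there are a unit vector $z$ and $g\in D_j(u+rz;\omega)$ with
\[
|h-\ip gz|>\varepsilon,\qquad\text{where }h=\frac{q_j(u+rz;\omega)-q_j(u;\omega)}r\in[-G,G].
\]
Select such a $z$ semialgebraically in $(u,\omega,r)$. The bad set then consists of at most $m$ points and open intervals, where $m$ does not depend on $(j,u,\omega)$. On each interval, $h$ and all coordinates of $z$ are monotone $C^1$ functions of $r$.

On such an interval, differentiate $rh=q_j(u+rz;\omega)-q_j(u;\omega)$. For almost every $r$ and all $g\in D_j(u+rz;\omega)$, we get $h+rh'=\ip g{z+rz'}$. Hence $\varepsilon/r\le|h'|+G\|z'\|$ almost everywhere. By monotonicity, the integral of the right side over the interval is at most $2G+2Gd$. So the interval has logarithmic length $\int dr/r\le2G(d+1)/\varepsilon$.

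Choose $A$ so that
\[
\log A=m|J|\cdot\frac{2G(d+1)}{\varepsilon}+(m|J|+1)\log\frac{4G}{\varepsilon}.
\]
Then $[\rho_0,A\rho_0]$ contains an interval $[\varepsilon\rho/(2G),\rho]$ in which no radius is bad for any $j$. If $\|w-u\|$ lies in this interval, the error is at most $\varepsilon\|w-u\|$. If $\|w-u\|$ is smaller, the error is at most $2G\|w-u\|\le\varepsilon\rho$.
\end{proof}

Write $q(u;0)=\min_jq_j(u;0)$, and call $j$ \emph{active} at $u$ if it attains this minimum. Call a unit vector $u$ \emph{critical} if the convex hull of the sets $D_j(u;0)$, over active $j$, contains a multiple of $u$. The next statement is a known form of Sard's theorem \citep{boltepauwels}.

\begin{proposition}\label{prop:sard}
The function $q(\cdot;0)$ takes finitely many values on critical unit vectors.
\end{proposition}

\begin{proof}
The set of these values is semialgebraic. If it is infinite, it contains an interval. On a subinterval there is then a $C^1$ curve $u(\tau)$ of critical unit vectors, with a constant active set and $q(u(\tau);0)=\tau$. For almost every $\tau$, we have $\ip g{u'}=1$ for all active $j$ and all $g\in D_j(u;0)$. But some convex combination of these $g$ is a multiple of $u$, and $\ip u{u'}=0$. This is a contradiction.
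\end{proof}

\subsection{Proof of Theorem~\ref{thm:init}}

Let $u=2Hv/\gamma$. Consider first a step on a single example $\xi$ with margin $q_j$. It has the form $x^+=x+\lambda g$, with $\lambda=\eta/(1+e^{q_j(x)})\le1$. We have $\ip gx=q_j(x)$ by \eqref{eq:euler}, and $\ip gu\ge2H$. Therefore
\[
\|x^+-u\|^2\le\|x-u\|^2+2\lambda(q_j(x)-H)-2H\lambda+\lambda^2 .
\]
Convexity of $z\mapsto\log(1+e^{-z})$ gives $\lambda(q_j(x)-H)\le\eta(e^{-H}-f(x,\xi))$. Since $\lambda^2\le H\lambda$ and $\|x^+-x\|\le\lambda$,
\begin{equation}\label{eq:one}
\|x^+-u\|^2+H\|x^+-x\|+2\eta f(x,\xi)\le\|x-u\|^2+2\eta e^{-H}.
\end{equation}
A minibatch step is an average of such steps. By convexity, it satisfies \eqref{eq:one} with the minibatch loss in place of $f(x,\xi)$.

Let $P_r$ be the total length of all local steps of all nodes in round $r$, and let $F_r=\frac1{nK}\sum_i\sum_{t_r\le t<t_{r+1}}f_i(x_i^t)$. Averaging the models does not increase $\frac1n\sum_i\|x_i-u\|^2$. Also $\|\xin-u\|^2+2\eta Te^{-H}\le11H^2/\gamma^2$. Summing \eqref{eq:one} gives
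\begin{equation}\label{eq:sums}
\sum_{r<R}P_r\le\frac{11nH}{\gamma^2},\qquad \max_{r\le R}\|x^{t_r}\|\le\frac{6H}\gamma,\qquad \E\sum_{r<R}F_r\le\frac{11H^2}{2\gamma^2\eta K},
\end{equation}
where the first two bounds hold on every run.

Each $\log f(\cdot,\xi)$ is $1$-Lipschitz, because $1/(1+e^z)\le\log(1+e^{-z})$. Thus $f(x^{t_r})\le e^{P_r}F_r$. At least $R/2$ rounds have $P_r\le22nH/(\gamma^2R)$, so
\[
\min_{r<R}f(x^{t_r})\le e^{22nH/(\gamma^2R)}\cdot\frac2R\sum_{r<R}F_r .
\]
Taking expectations completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:deep}}

Constants $c,C$, and those implied by $\asymp$, depend only on the network, the partitioned data and $\gamma$. They do not depend on $\eta$, $\delta$ or the communication times. Put $\ell_t=\log(\eta t)$. We choose $\varepsilon_0$ last, so $\ell_{t_0}$ may be assumed as large as needed.

\paragraph{Sampling.} We work on the event
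\begin{equation}\label{eq:event}
\text{for all }t\ge t_0\text{ and }m\ge\sqrt t,\text{ every example is used at least }\tfrac m{2N}\text{ times in iterations }[t,t+m).
\end{equation}
By the Chernoff bound, it fails with probability at most $\sum_{t\ge t_0}\sum_{m\ge\sqrt t}Ne^{-m/(8N)}$. For large $t_0$ this is at most $t_0^{-2}\le\varphi(t_0+1)\le f(\xin)$. The rest of the proof is deterministic. In particular it also covers random reshuffling, for which \eqref{eq:event} always holds.

\paragraph{Deficit and mass.} Let $\alpha=2-2/p$ and $\psi(z)=z-\alpha\log(1+z)$. On $[0,\infty)$ the function $\psi$ is $1$-Lipschitz and $\psi(z)\le z$. On $[3,\infty)$ its slope is at least $1/2$. For communication times $s\le T$ with $q(x^s)>0$, define
\[
\Delta(s,T)=\ell_T-\psi(q(x^s)),\qquad
M(s,T)=\sum_{s\le t<T}\sum_{i=1}^n\|x_i^t\|^{2p-2}\sum_{j\in J}\lambda_{ij}^t ,
\]
where $\lambda_{ij}^t$ are the coefficients in \eqref{eq:step} for node $i$ at iteration $t$. The \emph{deficit} $\Delta$ measures how far the margin at time $s$ falls short of the target for time $T$. The \emph{mass} $M$ measures the length of the local trajectories in units of margin.

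When $q(x)\ge0$ we have $f(x)\asymp e^{-q(x)}$. Moreover, $\psi(\log(1/\varphi(\eta T)))=\ell_T+\O(1)$. Hence $|\Delta(t_0,t_0)|\le C$. For the same reason, when $q(x^T)\ge3$,
\begin{equation}\label{eq:convert}
\Delta(T,T)\le C\ \Rightarrow\ f(x^T)\le C'\varphi(\eta T),\qquad
\Delta(T,T)\ge-C\ \Rightarrow\ f(x^T)\ge\varphi(\eta T)/C'.
\end{equation}

Call a pair of communication times $s<T$ \emph{admissible} if
\[
\mu(x^s)\ge\gamma/2\qquad\text{and}\qquad\Delta(s,T)\le c_0\ell_T ,
\]
where $c_0\in(0,1/2]$ is fixed in the next lemma. If $(s,T)$ is admissible, so is $(s,T')$ for every communication time $T'\in(s,T]$.

We first show that the mass is at most linear in the deficit, regardless of how often the nodes communicate.

\begin{lemma}[Finite length]\label{lem:length}
There is $c_0$ such that every admissible pair $(s,T)$ satisfies the following, with $\Delta=\Delta(s,T)$ and $M=M(s,T)$.
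\begin{enumerate}
\item[(a)] $M\le C(1+\Delta_+)$.
\item[(b)] For all $i$, $j$ and $s\le t\le T$, we have $q(x_i^t)>0$, $\ \|x_i^t-x^s\|\le CM\|x^s\|^{1-p}$, and $|q_j(x_i^t)-q_j(x^s)|\le CM$. In particular, $|\Delta(T,T)-\Delta|\le CM$.
\item[(c)] $M\le Ce^{\Delta+CM}$. If $T-s\ge\sqrt s$, then also $M\ge c\,\frac{T-s}T\,e^{\Delta-CM}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\sigma=\|x^s\|$, $u=x^s/\sigma$ and $a=\gamma/4$. Admissibility gives $q(x^s)\ge\ell_T/2$. So $\sigma$ is large, and $\gamma\sigma^p/2\le q(x^s)\le G\sigma^p$. Use the variables
\[
y=\sigma^{p-1}(x-x^s),\qquad\tilde g_j=\sigma^{1-p}g_j\in D_j(x/\sigma;1/\sigma),\qquad\tilde\lambda_j=\sigma^{2p-2}\lambda_j .
\]
Then $x/\sigma=u+\sigma^{-p}y$, and a local step reads $y^+=y+\sum_j\tilde\lambda_j\tilde g_j$.

\emph{Estimates near $x^s$.} Consider the region $\|y\|\le\gamma\sigma^p/(16G)$. There $\|x\|\asymp\sigma$, each $q_j$ is $G$-Lipschitz in $y$, and $q_j(x/\sigma;1/\sigma)\ge7\gamma/16$. By \eqref{eq:euler} and the transfer principle, $\ip{\tilde g_j}{x/\sigma}\ge6\gamma/16$ for large $\sigma$. Since $\|x/\sigma-u\|\le\gamma/(16G)$ and $\lambda_j\le e^{-a\sigma^p}$, we obtain
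\begin{equation}\label{eq:local}
\|\tilde g_j\|\le G,\qquad\ip{\tilde g_j}u\ge a,\qquad G^2\sum_j\tilde\lambda_j\le1 .
\end{equation}
Let $b=q(x^s)+\Delta$. Then $e^b/T=\eta(1+q(x^s))^\alpha\asymp\eta\sigma^{2p-2}$. So, for every $j$ whose example is in the minibatch,
\begin{equation}\label{eq:lambda}
\tilde\lambda_j\asymp T^{-1}e^{b-q_j(x)} .
\end{equation}
The other coefficients vanish. As $ze^{-z}\le1$, it follows that $2\sum_j\tilde\lambda_j(q_j(x)-b)\le C_1/T$, where $C_1$ does not depend on $c_0$.

\emph{Choice of a scale.} Let $C_2=\max\{12/a,\sqrt{3C_1}\}$. Apply Proposition~\ref{prop:scale} with $\varepsilon=a/12$, $\omega=1/\sigma$ and $\rho_0=C_2(1+\Delta_+)\sigma^{-p}$. We have $1+\Delta_+\le2c_0\ell_T\le4c_0G\sigma^p$, so we can fix $c_0$ small enough that $A\rho_0\le\gamma/(16G)$. In the $y$ variables we obtain a radius $\rho$ with
\[
C_2(1+\Delta_+)\le\rho\le AC_2(1+\Delta_+).
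\]
The ball $\|y\|\le\rho$ lies in the region above, and on it $\ip{\tilde g_j}y\le q_j(x)-q_j(x^s)+a\rho/12$.

Set $y^*=\rho u/3$. Since $q_j(x^s)\ge b-\Delta$ and $\Delta\le a\rho/12$, on this ball we have
\[
\ip{\tilde g_j}{y^*-y}\ge\frac{a\rho}3-\frac{a\rho}{12}-\Delta+b-q_j(x)\ge\frac{a\rho}6+b-q_j(x).
\]
Expand the square, and use \eqref{eq:local} and $a\rho/12\ge1$. For every step taken from the ball, this gives
\begin{equation}\label{eq:fejer}
\|y^+-y^*\|^2\le\|y-y^*\|^2-\frac{a\rho}4\sum_j\tilde\lambda_j+\frac{C_1}T .
\end{equation}

\emph{The iterates stay in the ball.} We claim that $\|y_i^t-y^*\|^2\le\rho^2/9+C_1(t-s)/T$ for all $i$ and $s\le t\le T$. This holds at $t=s$, where $y_i^s=0$. If it holds at $t$, then $\|y_i^t-y^*\|\le2\rho/3$, because $C_1\le\rho^2/3$. So $\|y_i^t\|\le\rho$, and \eqref{eq:fejer} gives the bound after the local step. Averaging preserves the bound by convexity, which proves the claim.

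Now sum \eqref{eq:fejer} over nodes and iterations. Averaging does not increase $\sum_i\|y_i-y^*\|^2$, so
\[
\frac{a\rho}4\sum_{t,i,j}\tilde\lambda_{ij}^t\le\frac{4n\rho^2}9 .
\]
Since $M\asymp\sum_{t,i,j}\tilde\lambda_{ij}^t$, this proves (a).

Averaging does not increase $\max_i\|y_i\|$ either. Thus $\|y_i^t\|\le CM$, which gives (b). The upper bound in (c) follows from \eqref{eq:lambda} and (b). For the lower bound, take $j$ with $q_j(x^s)=q(x^s)$. By \eqref{eq:event}, its example is used at least $(T-s)/(2N)$ times. By \eqref{eq:lambda} and (b), each use contributes at least $cT^{-1}e^{\Delta-CM}$ to $M$.
\end{proof}

By Lemma~\ref{lem:length}, a large deficit causes a proportionally large mass in the next long block of iterations, while the total remaining mass is at most proportional to the same deficit. Each block therefore uses up a constant fraction of the remaining mass.

\begin{lemma}[Contraction]\label{lem:contract}
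There are constants $\theta\in(0,1)$ and $C_3$ with the following property. Let $B\ge1$, and let $s_h<\dots<s_1<s_0=T$ be communication times. Suppose that, for $1\le k\le h$, the pair $(s_k,T)$ is admissible and $s_{k-1}-s_k\ge\max\{\sqrt{s_k},\,Te^{-kB}\}$. Then
\[
\Delta(T,T)\le C_3\big(B+\theta^h\Delta(s_h,T)_+\big).
\]
\end{lemma}

\begin{proof}
Let $M_k=M(s_k,T)$, so that $M_0=0$ and $M(s_k,s_{k-1})=M_k-M_{k-1}$. Note that $e^{\Delta(s,t)}/t$ does not depend on $t$. Apply the lower bound of Lemma~\ref{lem:length}(c) to $(s_k,s_{k-1})$, take logarithms, and use $\log z\le z$. This gives
\begin{equation}\label{eq:deficit}
\Delta(s_k,T)\le kB+C(1+M_k-M_{k-1}).
\end{equation}
Lemma~\ref{lem:length}(a), applied to $(s_k,T)$, now gives $M_k\le C'(kB+M_k-M_{k-1})$ for some $C'\ge2$. With $\theta=1-1/C'$, this reads $M_{k-1}\le\theta M_k+kB$. Hence
\[
M_1\le\theta^{h-1}M_h+B\sum_{k\ge2}k\theta^{k-2}\le C\big(B+\theta^h\Delta(s_h,T)_+\big),
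\]
where we used Lemma~\ref{lem:length}(a) again. Finally, Lemma~\ref{lem:length}(b) and \eqref{eq:deficit} give $\Delta(T,T)\le\Delta(s_1,T)+CM_1\le B+C(1+M_1)$.
\end{proof}

Next we show that the normalized margin cannot erode. We use a noncritical level as a barrier, as is done for subgradient methods by \citet{davis} and \citet{josz}. The view of SGD as ascent on the normalized margin is that of \citet{lyuli} and \citet{schechtman}.

\begin{lemma}[Barrier]\label{lem:barrier}
There is $\zeta>0$ such that the following holds when $\ell_{t_0}$ is large enough. Let $T$ be a communication time. Suppose that for every $r$ with $t_r<T$, every $i$, and every $t\in[t_r,t_{r+1}]$,
\begin{equation}\label{eq:barrier}
\mu(x^{t_r})\ge\frac\gamma2,\qquad M(t_r,t_{r+1})\le\zeta\|x^{t_r}\|^p,\qquad\|x_i^t-x^{t_r}\|\le\zeta\|x^{t_r}\|,\qquad q(x_i^t)\ge(1-\zeta)\ell_t .
\end{equation}
Then $\mu(x^T)\ge\gamma/2$.
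\end{lemma}

\begin{proof}
Suppose not. Then there is a sequence of runs with $\mu(\xin)\ge\gamma$ and $\mu(x^T)<\gamma/2$ that satisfy \eqref{eq:barrier} with $\zeta\to0$ and $\ell_{t_0}\to\infty$. The stepsizes, initial points and communication times may vary along it. All $o(1)$ terms refer to this sequence. By Proposition~\ref{prop:sard}, fix $\gamma'\in(\gamma/2,\gamma)$ that is not a critical value.

Let $s$ be the last communication time before $T$ with $\mu(x^s)\ge\gamma'$, and let $\sigma=\|x^s\|$. By \eqref{eq:barrier}, $\sigma\to\infty$, and $\mu$ changes by $o(1)$ within each round. Thus $\mu(x^s)\to\gamma'$, and
\begin{equation}\label{eq:below}
\mu(x_i^t)\le\gamma'+o(1)\qquad\text{uniformly in }i\text{ and }s\le t\le T.
\end{equation}
Pass to a subsequence along which $x^s/\sigma\to u$. Then $q(u;0)=\gamma'$, so $u$ is not critical.

\emph{Geometry near $u$.} Let $P=I-uu^\top$ and $\mu_j(w;\omega)=q_j(w;\omega)/\|w\|^p$. By convex separation, there are a unit vector $v\perp u$ and $\kappa\in(0,1]$ with $\ip gv\ge2\kappa$ for all active $j$ and $g\in D_j(u;0)$. Hence there is $\rho_1\in(0,1/2)$ such that, whenever $\|w-u\|\le\rho_1$ and $\omega\le\rho_1$:
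\begin{itemize}
\item $\mu_j(w;\omega)>\gamma/2$ for all $j$;
\item every $j$ with $\mu_j(w;\omega)\le\gamma'+\rho_1$ is active at $u$ and has $\ip gv\ge\kappa$ for all $g\in D_j(w;\omega)$.
\end{itemize}
Let $\varepsilon=\kappa^2/(64Gn)$. Proposition~\ref{prop:scale}, at $u$ and $\omega=0$, provides arbitrarily small radii $\rho\le\rho_1$. For such a radius, let $w=u+y$ with $\|y\|\le\rho$, and let $g\in D_j(w;0)$. By \eqref{eq:euler}, $\ip gu=p\,q_j(u;0)+\O(\rho)$. Also $\|w\|^{-p}=1-p\ip yu+\O(\rho^2)$. Therefore
\[
\ip g{Pw}=\ip gy-\ip yu\ip gu\le\mu_j(w;0)-q_j(u;0)+\varepsilon\rho+\O(\rho^2).
\]
Fix one such $\rho$ for which the last term is at most $\varepsilon\rho$. Since $q_j(u;0)\ge\gamma'$, the transfer principle gives, for all small $\omega$,
\begin{equation}\label{eq:tangent}
\ip g{Pw}\le\mu_j(w;\omega)-\gamma'+3\varepsilon\rho\qquad\text{for all }j,\ \|w-u\|\le\rho,\ g\in D_j(w;\omega).
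\end{equation}

\emph{A piece of the trajectory.} In the variable $w=x/\sigma$, a step reads $w^+=w+\sum_j\hat\lambda_j\tilde g_j$, with $\hat\lambda_j=\sigma^{p-2}\lambda_j$ and $\tilde g_j\in D_j(w;1/\sigma)$. Let $W(t)$ be the sum of all $\hat\lambda_j$ over all nodes and all iterations in $[s,t)$, and let $W_*=\rho/(4G)$.

A round that starts with $W<W_*$ starts within $\rho/4+o(1)$ of $u$. By \eqref{eq:barrier}, its iterates, including its final average, lie in the ball $\|w-u\|\le\rho$, and it adds $o(1)$ to $W$. The point $x^T/\sigma$ is outside this ball, because $\mu(x^T)<\gamma/2$. So there is a first communication time $t'\in(s,T)$ with $W(t')\ge W_*$, and $W(t')=W_*+o(1)$. Each step in $[s,t')$ has length $o(1)$ uniformly, so the squared step lengths sum to $o(1)$.

Consider the terms in these steps with $\mu_j(w;1/\sigma)>\gamma'+\varepsilon\rho$. By \eqref{eq:below}, they have $q_j(x)\ge(1+3\chi)q(x)$ for a fixed $\chi>0$. We know that $q(x)\ge c\sigma^p$ and $q(x)\ge(1-\zeta)\ell_t$. So, for small $\zeta$, such a term at iteration $t$ has
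\[
\hat\lambda_j\le\sigma^{p-2}e^{-c\chi\sigma^p}\,\eta\,(\eta t)^{-1-\chi}.
\]
The sum of $\eta(\eta t)^{-1-\chi}$ over $t\ge t_0$ is at most $1+1/\chi$. Hence these terms contribute $o(1)$ to $W(t')$.

Every other term has $\ip{\tilde g_j}v\ge\kappa$ and, by \eqref{eq:tangent}, $\ip{\tilde g_j}{Pw}\le4\varepsilon\rho$. Averaging preserves $\sum_i\ip{w_i}v$ and does not increase $\sum_i\|Pw_i\|^2$. Both sums are $o(1)$ at time $s$. For $w'=x^{t'}/\sigma$ we conclude that
\[
\ip{w'}v\ge\frac{\kappa W_*}n-o(1),\qquad\|Pw'\|^2\le\frac{8\varepsilon\rho W_*}n+o(1).
\]
Since $\ip{w'}v\le\|Pw'\|$, the limit gives $\kappa^2\le32Gn\varepsilon$. This contradicts the choice of $\varepsilon$.
\end{proof}

We now combine the three lemmas.

\paragraph{Part (a).} Let $\beta_T$ be the maximum of $1$ and the numbers $\log(t_{r+1}/t_r)$ with $t_{r+1}\le T$. By \eqref{eq:growth}, $\beta_T\le\delta\ell_T$ once $\ell_{t_0}\ge1/\delta$. Fix an integer $h_0\ge1$ with $C_3\theta^{h_0}\le1/2$. We prove by induction on the communication time $T$ that
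\begin{equation}\label{eq:induct}
\mu(x^T)\ge\gamma/2\qquad\text{and}\qquad\Delta(T,T)\le C_*\beta_T .
\end{equation}
Here $C_*$ is a large constant, chosen before $\delta$. The claim holds at $t_0$.

Assume it holds before $T$, and write $\beta=\beta_T$. Every communication time $s<T$ with $\log(T/s)\le2h_0\beta$ satisfies
\begin{equation}\label{eq:adm}
\Delta(s,T)\le(C_*+2h_0)\beta\le(C_*+2h_0)\delta\ell_T .
\end{equation}
We take $\delta\le c_0/(C_*+2h_0)$, so that every such pair $(s,T)$ is admissible.

If $\log(T/t_0)\le2h_0\beta$, apply Lemma~\ref{lem:length}(a,b) to $(t_0,T)$. Since $\Delta(t_0,T)\le C+2h_0\beta$, we get $\Delta(T,T)\le Ch_0\beta$, with $C$ independent of $C_*$.

Otherwise, let $s_0=T$, and let $s_k$ be the last communication time not exceeding $s_{k-1}/2$. Then $\log(s_{k-1}/s_k)\le\log2+\beta\le2\beta$, so $s_1,\dots,s_{h_0}$ exist and satisfy \eqref{eq:adm}. Also $s_{k-1}-s_k\ge s_k\ge Te^{-2k\beta}$. Lemma~\ref{lem:contract} with $B=2\beta$ gives
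\[
\Delta(T,T)\le2C_3\beta+\tfrac12(C_*+2h_0)\beta .
\]
In both cases, $\Delta(T,T)\le C_*\beta$ if $C_*$ is large enough.

It remains to bound $\mu(x^T)$. For every $r$ with $t_r<T$, the induction hypothesis gives $\Delta(t_r,t_{r+1})\le(C_*+1)\delta\ell_{t_{r+1}}$. So $(t_r,t_{r+1})$ is admissible, and $\ell_{t_{r+1}}\le2q(x^{t_r})\le2G\|x^{t_r}\|^p$. For $t\in[t_r,t_{r+1}]$, Lemma~\ref{lem:length} gives
\[
M(t_r,t_{r+1})\le C\delta\ell_{t_{r+1}}\le C'\delta\|x^{t_r}\|^p,\qquad
\|x_i^t-x^{t_r}\|\le C'\delta\|x^{t_r}\|,\qquad
q(x_i^t)\ge(1-C'\delta)\ell_{t_{r+1}} .
\]
We also require $\delta\le\zeta/C'$. Lemma~\ref{lem:barrier} then gives $\mu(x^T)\ge\gamma/2$. This proves \eqref{eq:induct} and part (a). It also shows that $q(x^T)\ge\ell_T/2$, so \eqref{eq:convert} applies at every communication time.

\paragraph{Part (b).} By \eqref{eq:adm}, the pair $(s,T)$ is admissible whenever $T/4\le s<T$. If $T\le2t_0$, Lemma~\ref{lem:length}(a,b) and $|\Delta(t_0,t_0)|\le C$ give
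\begin{equation}\label{eq:base}
|\Delta(T,T)|\le C .
\end{equation}
Now let $T>2t_0$ and $h=\lceil\log\ell_T/\log(1/\theta)\rceil$. Choose the constant in part (b) so that all rounds ending in $(T/2,T]$ have length at most $T/(4h)$. Let $s_0=T$, and let $s_k$ be the last communication time not exceeding $s_{k-1}-2^{-k-2}T$. By induction on $k\le h$,
\[
s_k\ge T-\frac T4(1-2^{-k})-\frac{kT}{4h}>\frac T2 .
\]
Moreover, $s_{k-1}-s_k\ge2^{-k-2}T\ge Te^{-3k}$. These lengths also exceed $\sqrt T$, because $2^h\le\ell_T^{\,C}$ and $T\ge e^{\ell_T}$. Lemma~\ref{lem:contract} with $B=3$ gives
\[
\Delta(T,T)\le C_3(3+\theta^h\ell_T)\le4C_3 .
\]
Part (b) follows from \eqref{eq:convert}.

\paragraph{Part (c).} Here $\beta_T=1$, so the upper bound follows from \eqref{eq:induct} and \eqref{eq:convert}. For the lower bound, we show by induction that $\Delta(T,T)$ is bounded below. The case $T\le2t_0$ is \eqref{eq:base}.

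For $T>2t_0$, let $s$ be the last communication time not exceeding $T/2$, so that $2\le T/s\le4$. Then $\Delta(s,T)\le C$. Lemma~\ref{lem:length}(a) gives $M(s,T)\le C$, and Lemma~\ref{lem:length}(c) then gives $M(s,T)\le Ce^{\Delta(s,s)}$. By Lemma~\ref{lem:length}(b),
\[
\Delta(T,T)\ge\Delta(s,s)+\log2-C_4\min\{1,e^{\Delta(s,s)}\}.
\]
If $\Delta(s,s)\le-\log(2C_4)$, then $\Delta(T,T)\ge\Delta(s,s)$. Otherwise $\Delta(T,T)\ge-\log(2C_4)-C_4$. This completes the induction, and \eqref{eq:convert} finishes the proof.\qed

\subsection{Proof of Corollary~\ref{cor}}

Let $\delta$ and $\varepsilon_0$ be the constants of Theorem~\ref{thm:deep} for normalized margin $\gamma/12$. Apply Theorem~\ref{thm:init} to the first $R_0=\lceil88n/(\delta\gamma^2)\rceil$ rounds. Its hypotheses hold when $\eta K$ is large, and its bound is $\O((\eta K)^{-1+\delta/4}\log^2(\eta K))$. By Markov's inequality, with probability at least $1-(\eta K)^{-\delta/13}$, some $r_0<R_0$ has
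\[
f(x^{r_0K})\le(\eta K)^{-1+\delta/3}\le\varepsilon_0 .
\]
At this point $q(x^{r_0K})\ge(1-\delta/3)\log(\eta K)-C\ge H/2$, where $H=\log(\gamma^2\eta KR_0)$. By \eqref{eq:sums}, $\|x^{r_0K}\|\le6H/\gamma$. Thus $\mu(x^{r_0K})\ge\gamma/12$.

The first such $r_0$ is a stopping time, so we may apply Theorem~\ref{thm:deep} to the run that starts there. Its counter starts at a value $t_0$ with $\eta t_0\ge\frac12(\eta K)^{1-\delta/3}$. Since $(1-\delta/3)(1+\delta)>1$, rounds of length $K$ satisfy \eqref{eq:growth} when $\eta K$ is large.

After $R\ge2R_0$ rounds of the original run, the new counter equals $T'=t_0+(R-r_0)K\ge KR/2$. The function $t/\log\log(\eta t)$ increases for $\eta t\ge e^e$. So the condition of part (b) holds at $T'$ whenever $R/2\ge C\log\log(\eta KR)$, and this is true for all $R\ge C'\log\log(\eta K)$. Since $p=1$, we obtain $f(x^{KR})\le C/(\eta T')\le2C/(\eta KR)$. The total failure probability is at most $(\eta K)^{-\delta/13}+(\eta K)^{-1+\delta/3}$.\qed

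\end{document}
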